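# The Settling Time of Joint Strategy Fictitious Play With Inertia

Claude

*Autonomous unpublished manuscript*

***Abstract*—Joint Strategy Fictitious Play (JSFP) with inertia settles almost surely at a pure Nash equilibrium in every generalized ordinal potential game without ties. We ask whether the expected time to settle is finite. It need not be. There is an identical interest game with three players and three actions in which the expectation is infinite at every common level of inertia, and the tail can be heavier than any prescribed power. We then prove two positive results. The tail is exponential whenever the game has no cycle of moves that every mover finds profitable both before and after the move. In almost every potential game, even one with such cycles, all moments are finite. These results yield exact classifications. A finite expectation is guaranteed for all potential games on a graph if and only if the graph has no triangle, and for all congestion games with a given family of cost functions if and only if these functions are affine.**

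***Index Terms*—Congestion games, convergence time, joint strategy fictitious play (JSFP), potential games.**

## I. Introduction

We consider repeated games in which each player keeps one number per action, namely the total utility that the action would have earned so far. A player whose current action is no longer best by this measure switches to a best one with some probability, and otherwise waits. This rule is JSFP with inertia. Marden, Arslan, and Shamma [1] proved that it settles almost surely at a pure Nash equilibrium in every generalized ordinal potential game without ties, and proposed it as a model of daily route choice.

Our objective is to determine whether the settling time $T$ has a finite mean. For the fading memory variant in [1], the convergence proof answers this question. Following Young [2], it gives a fixed probability of settling within a fixed number of stages, so $T$ has an exponential tail. With full memory, the proof gives a fixed probability of settling only before the elapsed time is *multiplied* by a constant. We show that this difference belongs to the process and not merely to the proof.

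1. In a $3\times3\times3$ identical interest game, $\Pr[T>t]$ can be at least of order $t^{-\kappa}$ for any prescribed $\kappa>0$. One game serves for all common levels of inertia (Theorem 3.1).
2. An ordinal acyclicity condition guarantees an exponential tail (Theorem 4.1). It holds in all two-player generalized ordinal potential games.
3. In almost every potential game, all moments of $T$ are finite (Theorem 4.2).
4. The interaction graphs and the congestion cost functions that guarantee a finite mean can be identified exactly (Corollary 4.1 and Theorem 5.1).

Earlier lower bounds for Fictitious Play (FP) in potential games concern growth with the size of the game. The time to reach equilibrium can be superexponential in the number of actions [3] and doubly exponential in the number of players [4]. These bounds are finite for each game, whereas our expectation is infinite in a single game. In the other direction, continuous-time FP converges exponentially fast in almost every potential game from almost every initial condition [5]. For JSFP with inertia and full memory, we know of no published result on the moments of $T$.

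Our acyclicity condition extends the improvement principle of Monderer and Sela [6], by which a lone switch in continuous-time FP is a better reply. Berger [7] used this principle for two-player ordinal potential games. Under inertia the principle fails, because switches can be late or simultaneous, and these failures are what we must control.

Cycles with geometrically growing phases go back to Shapley [8]; see [9] for the rock–scissors–paper form used here. Linear return maps for such cycles are studied in [10] and [11]. For regret matching, Lin *et al.* [12] use identical players moving together to build counterexamples, and obtain convergence for quadratic potentials and under random payoff offsets. We borrow their use of offsets, although our argument is different.

Section II defines the process and bounds the number of stages at which some player wishes to switch. Section III constructs the heavy tails. Section IV gives the positive results, and Section V treats congestion games. Section VI lists what remains open. The three longer proofs are in the Appendix.

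## II. JSFP With Inertia

### A. Setup

Players $i=1,\dots,n$ have finite action sets $Y_i$ and utilities $U_i:Y\to\mathbb R$, where $Y=\prod_iY_i$. An *equilibrium* is a pure Nash equilibrium.

*Definition 2.1 ([13]):* A game is a **potential game** if some $\phi:Y\to\mathbb R$ changes, under every unilateral deviation, by exactly the deviator's gain. It is a **generalized ordinal potential game** if some $\phi$ increases under every profitable unilateral deviation.

The profile $y(0)$ is arbitrary. At stage $t\ge1$, the *scores* and best responses of player $i$ are

$$G_i^a(t):=\sum_{\tau=0}^{t-1}U_i(a,y_{-i}(\tau)),\qquad BR_i(t):=\arg\max_{a\in Y_i}G_i^a(t).$$

Player $i$ is *content* at $t$ if $y_i(t-1)\in BR_i(t)$, and then repeats that action. A discontent player moves to an element of $BR_i(t)$ with probability $\alpha_i(t)$, and repeats otherwise. These choices are independent given the past.

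Throughout, the game is a generalized ordinal potential game, and we adopt the two assumptions of [1].

*Assumption 2.1:* $0<\underline\varepsilon\le\alpha_i(t)\le\bar\varepsilon<1$ for all $i$ and $t$.

*Assumption 2.2:* $U_i(a,y_{-i})\ne U_i(b,y_{-i})$ whenever $a\neq b$.

Let $\mu$ and $M$ be the least and greatest values of $|U_i(a,y_{-i})-U_i(b,y_{-i})|$ with $a\ne b$, and set $\gamma:=\lceil M/\mu\rceil$.

The **settling time** $T$ is the first stage from which play remains at one equilibrium. It has an *exponential tail* if $\Pr[T>t]\le Ce^{-t/C}$ for some $C$. The value of $C$ may change from line to line, but never depends on $t$.

### B. Forced and Free Stages

A stage is *forced* if all players are content, and *free* otherwise. Let $\sigma_1<\sigma_2<\cdots$ be the free stages and $K$ their number.

If stage 1 is forced, then $y(0)$ is an equilibrium and $K=T=0$. Otherwise $\sigma_1=1$. If $1\le K<\infty$, then play is constant from $\sigma_K$ on. The final profile is an equilibrium, since any better reply would eventually take the lead. Hence $T\le\sigma_K$.

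*Lemma 2.1:* Consecutive free stages satisfy $\sigma_{k+1}\le(\gamma+2)\sigma_k$. If $\sigma_{k+1}>\sigma_k+1$, then at $\sigma_{k+1}$ some player has a better reply to $y(\sigma_k)$ that outscores that player's current action.

*Proof:* We may assume $\sigma_{k+1}>\sigma_k+1$. Let $y:=y(\sigma_k)$. Some difference $D:=G_i^b-G_i^{y_i}$ satisfies $D(\sigma_{k+1})>0\ge D(\sigma_{k+1}-1)$. Thus $b$ is a better reply, and

$$0\ge D(\sigma_{k+1}-1)\ge-M\sigma_k+\mu(\sigma_{k+1}-1-\sigma_k).\qquad\square$$

The next proposition is the argument of [1, Appendix], with free stages counted in place of time.

*Proposition 2.1:* $K$ has an exponential tail. Consequently, $\Pr[T>t]\le Ct^{-\kappa_0}$ for some $\kappa_0>0$.

*Proof:* At a free stage, any prescription of which discontent players move is followed with probability at least $\eta:=\min\{\underline\varepsilon,1-\bar\varepsilon\}^n$. Call $\max_{i,a}[G_i^a(t)-G_i^{y_i(t)}(t)]$ the *lag* at $t$. The lag is zero at forced stages and grows by at most $M$ per stage.

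Consider the following plan, begun at any free stage. First, all discontent players move, which makes the lag zero. Play then proceeds in rounds.

Suppose a round starts at stage $t$ with profile $y$ and lag at most $B$, and put $h:=\lfloor B/\mu\rfloor+1$. Nobody moves at stages $t+1,\dots,t+h-1$. From $t+h$ on, while $y$ is kept, every worse reply scores below the current action. At the first free stage from $t+h$ on, if there is one, exactly one discontent player moves. This move is a better reply, so it raises $\phi$, and it ends the round.

The round contains at most $h$ free stages and ends with lag at most $B+hM$. Fewer than $|Y|$ rounds can be completed. Hence, if the plan is followed, at most $H$ free stages occur from its start, where $H$ depends only on the game. Therefore

$$\Pr[K>jH]\le(1-\eta^H)^j.$$

The second assertion follows because $T\le(\gamma+2)^K$ by Lemma 2.1. $\square$

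The question is therefore how much time $K$ free stages can occupy.

## III. Infinite Expected Settling Time

### A. A Three-Player Game

Three players choose actions in $\mathbb Z_3=\{0,1,2\}$. They share a utility $\phi$ that depends only on the multiset of actions. For a parameter $0<\delta<1/64$, it is given in Table I.

**Table I**

| Actions | 000 | 001 | 011 | 111 | 112 | 122 | 222 | 022 | 002 | 012 |
|---|---|---|---|---|---|---|---|---|---|---|
| $\phi$ | $0$ | $\delta$ | $1$ | $2$ | $3$ | $4$ | $5$ | $6$ | $-1$ | $-2$ |

The ten values are distinct, so Assumption 2.2 holds. The only equilibria are the permutations of $022$, which maximize $\phi$.

Let $r_a^k$ be the gain from playing $a+1$ instead of $a$ when $k$ opponents play $a+1$ and the rest play $a$. For $k=0,1,2$,

$$r_0=(\delta,\,1-\delta,\,1),\qquad r_1=(1,1,1),\qquad r_2=(1,-7,1).$$

At $222$ each player wants to move to $0$, and a lone mover would reach the optimum. If all three move, the utility falls from $5$ to $0$, yet no player wants to move back.

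While the profile $aaa$ is in force, write

$$x_i:=G_i^{a+1}-G_i^a,\qquad z_i:=G_i^a-G_i^{a-1}.$$

Each play of $aaa$ adds $r_a^0$ to $x_i$ and $r_{a-1}^2$ to $z_i$. When $a$ is replaced by $a+1$, these variables are relabeled by

$$(x_i,z_i)\mapsto(-x_i-z_i,\;x_i).\tag{1}$$

The simulations in [1] use $\alpha_i(t)=1/2$, and we begin with that value.

*Proposition 3.1:* If $\delta=1/512$, $\alpha_i(t)\equiv1/2$, and $y(0)=000$, then $\mathbf E[T]=\infty$.

*Proof:* Suppose all three players move at each free stage, so that their scores stay equal. Stage 1 is free, with $x=r_0^0>0$ and $z=r_2^2>0$.

At a free stage with $x,z>0$, the unique best response is $a+1$. By (1), the next free stage comes more than $z/r_{a+1}^0$ stages later. At that stage the new variables satisfy

$$x'>0,\qquad z'>z\,r_a^2/r_{a+1}^0.\tag{2}$$

A lap $000\to111\to222\to000$ therefore multiplies $z$ by more than $1/\delta$, and it has conditional probability $2^{-9}$. Since $z\le8t$ at stage $t$, we obtain $\Pr[T\ge512^j/8]\ge512^{-j}$ for all $j$. This is incompatible with a finite mean. $\square$

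### B. Arbitrary Inertia

Stronger inertia makes simultaneous moves rare, so one might expect it to restore a finite mean. It does not, because players can also complete a lap one at a time, each acting on an advantage accumulated while the others were waiting.

*Theorem 3.1:* Let $\kappa>0$ and $\theta\ge1$, and let $\delta>0$ be sufficiently small. Consider any symmetric identical interest game whose ten utilities are within $\delta/4$ of those in Table I, started at $000$. For all inertia parameters with $\bar\varepsilon\le\theta\underline\varepsilon$, there is a $C$ such that

$$\Pr[T>t]\ge t^{-\kappa}/C\qquad\text{for all }t\ge1.$$

The proof is in Appendix A. Taking $\kappa=\theta=1$ gives one game in which $\mathbf E[T]=\infty$ for every common value $\alpha_i(t)\equiv\alpha\in(0,1)$. The theorem also shows that the power law in Proposition 2.1 cannot be improved in general, and that its exponent has no positive lower bound.

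## IV. Finite Expected Settling Time

### A. Jumps

The following definition isolates the moves that drive the example.

*Definition 4.1:* For profiles $y\ne y'$, call player $i$ a *mover* if $y_i\ne y_i'$. The pair $y\to y'$ is a **jump** if every mover satisfies

$$U_i(y_i',y_{-i})>U_i(y_i,y_{-i})\quad\text{and}\quad U_i(y_i',y'_{-i})>U_i(y_i,y'_{-i}).$$

A *jump path* is a finite sequence of consecutive jumps. It is *closed* if it is nonempty and ends where it starts.

*Proposition 4.1:* A jump raises the generalized ordinal potential $\phi$ in each of the following cases.

1. The movers can be split into two groups so that no mover's utility depends on the action of another mover in the same group. This includes every jump with at most two movers.
2. All mixed third differences of $\phi$ with respect to three distinct players vanish.

*Proof:* In the first case, let the first group move one at a time, and then the second. The first inequality of Definition 4.1 makes each move of the first group profitable. The second inequality does the same for the second group.

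In the second case, give each mover a coordinate equal to $0$ at $y_i$ and $1$ at $y_i'$. Let $f$ be the multilinear interpolation of $\phi$ on this cube. It has degree at most two, and all its partial derivatives are positive at $(0,\dots,0)$ and at $(1,\dots,1)$. Thus the derivative of $s\mapsto f(s,\dots,s)$ is affine and positive at both ends of $[0,1]$. $\square$

### B. Exponential Tails

*Theorem 4.1:* Suppose the game has no closed jump path. Then there is a constant $C$, depending only on the game, such that $T\le CK$ on every sample path. In particular, $T$ has an exponential tail.

The proof is in Appendix B. Actual play need not follow jumps, and it may revisit a profile many times. The proof shows that, apart from at most $|Y|$ waiting periods, this wandering takes bounded time per free stage on average.

Say that a game is played *on a graph* if each $U_i$ depends only on the actions of $i$ and its neighbors.

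*Corollary 4.1:*

1. $T$ has an exponential tail in every generalized ordinal potential game on a bipartite graph, and in particular in every one with two players.
2. If a graph has no triangle, $T$ has an exponential tail in every potential game on it. If it has a triangle, some potential game on it has $\mathbf E[T]=\infty$.

*Proof:* Part 1 follows from Theorem 4.1 and the first case of Proposition 4.1.

In a graph without triangles, any three players include two nonadjacent ones, $i$ and $j$. The mixed difference of $\phi$ in $i$ and $j$ equals that of $U_i$, which is zero (compare [14]). The second case of Proposition 4.1 therefore applies. If there is a triangle, place the game of Theorem 3.1 on it and give every other player a single action. $\square$

### C. Almost Every Game

Closed jump paths survive small perturbations of the utilities, so Theorem 4.1 leaves out an open set of games. The heavy tails of Theorem 3.1 survive small perturbations that preserve symmetry. Almost every unrestricted perturbation, however, destroys them.

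Fix the action sets. The potential games form a linear space. The generalized ordinal potential games satisfying Assumption 2.2 form an open subset of the space of all games. We give each class its Lebesgue measure.

*Theorem 4.2:* In almost every potential game, and in almost every generalized ordinal potential game, $\mathbf E[T^p]<\infty$ for all $p>0$, all initial profiles, and all inertia parameters.

The proof is in Appendix C. A closed jump path must contain a jump with at least three movers, whose scores must reach ties at the same moment. We show that, in almost every game, these recurring ties are incompatible with geometric growth of the waiting periods.

## V. Congestion Games

### A. Classification of Cost Functions

In a congestion game, each action is a set of resources and

$$U_i(y)=-\sum_{r\in y_i}c_r(n_r(y)),$$

where $n_r(y)$ is the number of users of resource $r$. Rosenthal [15] showed that $-\sum_r\sum_{k=1}^{n_r(y)}c_r(k)$ is a potential. In the manner of Harks and Klimm [16], who studied existence of equilibria, we ask which cost functions are safe for every arrangement of resources.

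*Theorem 5.1:* Let $\mathcal C$ be a set of functions $\{1,2,\dots\}\to\mathbb R$, and consider congestion games with costs in $\mathcal C$ that satisfy Assumption 2.2.

1. If every function in $\mathcal C$ is affine, then $T$ has an exponential tail in all these games.
2. Otherwise, for all $\kappa>0$ and $\theta\ge1$, one of these games has an initial profile from which $\Pr[T>t]\ge t^{-\kappa}/C$ whenever $\bar\varepsilon\le\theta\underline\varepsilon$.

*Proof:* For affine costs, Rosenthal's potential is quadratic in the indicators $I\{r\in y_i\}$. Part 1 follows from Proposition 4.1 and Theorem 4.1.

For part 2, choose $c\in\mathcal C$ and $h\ge0$ with

$$\chi:=c(h+3)-2c(h+2)+c(h+1)\ne0.$$

Every resource will have cost $c$. There are $h$ background players, whose only action is to use all resources, and three active players with actions labeled by $\mathbb Z_3$.

For a triple $A=(A_1,A_2,A_3)$ of subsets of $\mathbb Z_3$, a resource of *type* $A$ is used by active player $i$ exactly when $y_i\in A_i$. Up to a constant, it contributes

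$$f_A(y):=-\sum_{k=1}^{|\{i\,:\,y_i\in A_i\}|}c(h+k)$$

to the potential. Given a profile $\bar y$ and $B\subseteq\{1,2,3\}$, let $A(\bar y,B)$ have $i$th entry $\{\bar y_i\}$ if $i\in B$ and $\emptyset$ otherwise. Then

$$\sum_B(-1)^{|B|}f_{A(\bar y,B)}(y)=\chi\,I\{y=\bar y\}.$$

Indeed, if $y_i\ne\bar y_i$ for some $i$, the terms cancel in pairs, and at $y=\bar y$ the sum is $\chi$.

Take $\phi$ from Table I with $1/\delta$ a large integer. Since $\phi/\delta$ is integer valued, $|\chi|\phi/\delta$ is an integer combination of the $f_A$. The sum of all the $f_A$ is constant, because it is invariant under permutations of each player's actions. Adding a large multiple of this sum makes all coefficients positive integers.

Use these coefficients as the numbers of resources of each type. The resulting game has potential $|\chi|\phi/\delta$ plus a constant. Its score differences are a fixed positive multiple of those for Table I, so Theorem 3.1 applies. $\square$

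The construction depends on $c$ only through $h$ and the sign of $\chi$. Thus one arrangement with three players serves for every quadratic cost with positive coefficients, which is the class of costs simulated in [1].

### B. Tolls

The tolls of [1, Proposition 4.1] replace $c$ by $\tilde c(k)=kc(k)-(k-1)c(k-1)$. Conversely, $c(k)$ is the average of $\tilde c(1),\dots,\tilde c(k)$. Hence $\tilde c$ is affine exactly when $c$ is, and these tolls leave the classification unchanged.

## VI. Conclusion

Almost sure convergence of JSFP with inertia does not imply a finite expected settling time. The expectation can be infinite as soon as one allows three players, a triangle of interactions, or a single nonaffine cost function. Below each of these thresholds the tail is exponential, and in almost every game all moments are finite.

Our results concern tails in a fixed game. The constants are very large and give no useful dependence on the size of the game. The condition of Theorem 4.1 is sufficient but not necessary, as one sees by giving every player in Table I an additional dominant action. We have not determined whether the tail is exponential in almost every game, or whether heavy tails occur on parallel roads with increasing costs.

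## Appendix

### A. Proof of Theorem 3.1

In the perturbed game, $r_0^0\in[\delta/2,3\delta/2]$, and every other $r_a^k$ except $r_2^1$ lies in $[1/2,3/2]$. Also $r_0^1-r_0^0\ge1/2$, and any two utilities differ by at most $9$.

We will find an absolute constant $q\in(0,1)$ such that

$$\Pr\left[T\ge(64\delta)^{-j}/C\right]\ge(q\theta^{-9})^j/C\qquad\text{for all }j.\tag{3}$$

This proves the theorem once $\delta$ is so small that $(64\delta)^\kappa\le q\theta^{-9}$.

If $\bar\varepsilon>1/2$, use the simultaneous moves of Proposition 3.1. A lap has conditional probability at least $(2\theta)^{-9}$, and by (2) it multiplies $z$ by at least $1/(27\delta)$. This gives (3).

Now let $\bar\varepsilon\le1/2$ and $w:=\lceil1/\bar\varepsilon\rceil$. Then

$$w\underline\varepsilon\ge1/\theta,\qquad(1-\bar\varepsilon)^w\ge1/8.\tag{4}$$

All constants implied by $O(\cdot)$ below are absolute.

We prescribe play in laps $j=1,2,\dots$. Each lap has three *passages*, $a=0,1,2$. In passage $a$ of lap $j$, the players move from $a$ to $a+1$ one at a time, in the order $j,j+1,j+2$ modulo 3. The variables $x_i,z_i$ are relabeled at the third move.

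Let $F_i^a$ count the past stages at which $i$ played $a+1$ and both opponents played $a$. Let $E_i^a$ count those at which $i$ played $a$ and both opponents played $a+1$. At either kind of stage, each opponent of $i$ faces the pair $\{a,a+1\}$. At unanimous stages, all players face the same pair. Hence

$$\begin{aligned}G_i^b=\bar G^b&+\sum_aF_i^a\,[\phi(b,a,a)-\phi(b,a,a+1)]\\&+\sum_aE_i^a\,[\phi(b,a+1,a+1)-\phi(b,a,a+1)],\end{aligned}\tag{5}$$

where $\bar G$ does not depend on $i$.

Put $L:=1000$ for the counter $F^0$, and $L:=1$ for the other five counters. Call passage $0$ of each lap $j\ge3$ *slow*. The moves of a passage in lap $j$ are timed as follows.

- The first move occurs at one of the $w$ consecutive stages beginning with a *trigger*. In a slow passage, the trigger is the first stage at which the first mover has $x_i>0$. In other passages, it is the first stage at which $\min_ix_i>10^5w$. In the very first passage we also require $\min_iz_i\ge16C_1w$, with $C_1$ as in Claim A.2.
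- The second move is timed so that the first mover's counter $F^a$ stops in $[jLw,jLw+w)$.
- The third move is timed so that the last mover's counter $E^a$ stops in $[jw,jw+w)$.

Each player has a given role once in three laps. Thus each of the last two rules allows exactly $w$ waiting times, all between $1$ and $4Lw$, and each passage has $w^3$ timings.

*Claim A.1:* The values of $x_i$, and those of $z_i$, differ between players by $O(w)$. When $a=0$, the inequality $F_{i'}^0-F_i^0\ge999w$ implies $x_i>x_{i'}$.

*Proof:* The three players' values of any counter differ by at most $4Lw$, so the first assertion follows from (5). In $x_i$, every counter has a coefficient of magnitude at most $18$. For $a=0$, the coefficient of $F_i^0$ is $r_0^0-r_0^1\le-1/2$. Therefore $x_i-x_{i'}\ge999w/2-5\cdot18\cdot4w>0$. $\square$

*Claim A.2:* Let $Z$ and $Z'$ be the values of $\min_iz_i$ at two consecutive triggers. There is an absolute constant $C_1$ such that, if $Z\ge C_1w$, then all $z_i$ remain positive through the first of the two passages and $Z'\ge Z/4$. If the second passage has $a=0$, then $Z'\ge Z/(4\delta)$.

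*Proof:* At a trigger, all $x_i\ge-O(w)$, and the passage ends within $O(w)$ stages. So $z_i\ge Z-O(w)$ throughout it. After relabeling by (1),

$$x_i\le-Z+O(w),\qquad z_i\ge-O(w).\tag{6}$$

The next trigger requires some $x_i>0$. If the first passage has index $a$, it follows that

$$Z'\ge\frac{r_a^2}{r_{a+1}^0}\,(Z-O(w))-O(w).$$

The ratio is at least $1/3$, and at least $1/(3\delta)$ when $a+1=0$. $\square$

By induction, $Z\ge C_1w$ at every trigger, and each lap multiplies $Z$ by at least $1/(64\delta)$.

*Claim A.3:* Every prescribed move is to the mover's unique best response.

*Proof:* Since $z_i>0$, it suffices to show that the mover has $x_i>0$. At most $8000w$ stages separate the first and third moves, and $x_i$ changes by at most $9$ per stage. This settles all passages that are not slow.

In a slow passage, the first mover $f$ has $x_f>0$ at the trigger, and $x_f$ keeps increasing. At the second move, $F_f^0$ exceeds both other players' counters by at least $999w$. Claim A.1 then gives $x_i\ge x_f>0$ for all $i$. The last mover's $x_i$ increases thereafter. $\square$

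*Claim A.4:* From the third lap on, there are $O(w)$ free stages between the ends of consecutive passages.

*Proof:* Only $O(w)$ stages lie between the trigger and the end of the passage. Before the trigger, a stage is free only if some $z_i<0$ or some $x_i>0$. The first condition holds for $O(w)$ stages, by (6) and because $z_i$ grows at rate at least $1/2$.

Before a slow passage, the first mover's counter $F^0$ is the smallest by at least $999w$. That player has the largest $x_i$, so the second condition never holds before the trigger. Before any other passage, the $x_i$ grow at rate at least $1/2$ and differ by $O(w)$. The second condition then holds for $O(w)$ stages. $\square$

The first two laps have positive probability. By Claims A.3 and A.4 and by (4), each later passage is completed as prescribed with conditional probability at least

$$w^3\underline\varepsilon^{\,3}(1-\bar\varepsilon)^{O(w)}\ge\theta^{-3}\,8^{-O(1)}.$$

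A trigger occurs no earlier than stage $Z/9$, and the preceding profile is not an equilibrium. This proves (3). $\square$

### B. Proof of Theorem 4.1

Fix a sample path, and set $N:=|Y|$ and $\Gamma:=2\gamma+1$. For an interval $I$ of stages, we use the following terms.

- A *spell* of $I$ is a maximal run $[s,e]$ of forced stages in $I$. It has a constant profile $y$, and $y_i\in BR_i(t)$ throughout it.
- A pair $(i,b)$ *leads* at $t$ if $b\in BR_i(t)$. If $b\neq y_i$, the pair is *better* or *worse* for the spell according as $U_i(b,y_{-i})$ is above or below $U_i(y)$.
- $S(I)$ is the set of pairs that lead somewhere in $I$, and $k(I)$ is the number of free stages in $I$.
- $R_j(I)$ is the number of stages left after deleting the $j$ longest spells of $I$, or all spells if there are fewer.

*Claim B.1:* Let $R\ge0$, and let $[s,e]$ be a spell with $e-s>\gamma(R+1)$. Then no worse pair leads in $(s,e+R+1]$, and no better pair leads in $[s-R-1,e)$.

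*Proof:* The difference $D:=G_i^b-G_i^{y_i}$ is nonpositive on $[s,e]$. For a worse pair, it falls by at least $\mu$ per stage there. So it is negative on $(s,e]$, and at most $-\mu(e-s)+M(R+1)<0$ for the next $R+1$ stages. For a better pair, argue backward from $e$. $\square$

*Claim B.2:* Let $k(I)\ge1$ and $j\ge0$. One can mark at most $N$ spells of $I$ so that:

1. the number $R$ of unmarked stages is at most $(1+\Gamma)^jR_j(I)$;
2. each marked spell $[s,e]$ has $e-s>\gamma(R+1)$;
3. the profiles of consecutive marked spells form a jump.

*Proof:* Mark the $j$ longest spells. While some marked spell has at most $\Gamma R$ stages, unmark it and update $R$. This gives part 1. Each remaining spell has $e-s\ge\Gamma R$, and $R\ge1$, which gives part 2.

Let $[s,e]$ and $[s',e']$ be consecutive marked spells, with profiles $y$ and $y'$. Then $s'\le e+R+1$. Stage $e+1$ is free, so some pair $(i,b)$ with $b\ne y_i$ leads there. By Claim B.1, this pair is better for the first spell and is not better for the second. Hence $y\ne y'$.

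If $y_i\ne y_i'$, then $(i,y_i')$ leads at $s'$, so it is better for the first spell. Likewise $(i,y_i)$ leads at $e$, so it is worse for the second. Thus $y\to y'$ is a jump. Since no jump path is closed, at most $N$ spells are marked. $\square$

The factor $(1+\Gamma)^j$ is useful only for bounded $j$. The next claim keeps $j$ bounded by an induction on the number of leading pairs.

*Claim B.3:* For each $d\ge n$ there is a constant $C_d\ge1$, depending only on the game, such that $R_N(I)\le C_d\,k(I)$ whenever $|S(I)|\le d$.

*Proof:* If $|S(I)|=n$, the best responses form one fixed profile throughout $I$. After one forced stage, all later stages of $I$ are forced. So $C_n=1$ suffices.

Let $|S(I)|=d>n$. We may assume $k(I)\ge1$. Cut $I$ from the left into *blocks* $B_1,\dots,B_p$, each as short as possible subject to $S(B_h)=S(I)$. This leaves a possibly empty remainder $B_{p+1}$ with fewer than $d$ leading pairs. A block without its last stage also has fewer than $d$ leading pairs. By induction,

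$$R_{N+1}(B_h)\le C_{d-1}k(B_h),\qquad1\le h\le p+1.\tag{7}$$

Put $J:=(N+1)(N+2)$ and $\Lambda:=(1+\Gamma)^J$. For $2\le h\le p-N$, consider the window

$$W:=B_{h-1}\cup\dots\cup B_{h+N}.$$

Only $n$ pairs lead in the interior of a spell, whereas $d$ pairs lead in $B_h$. Hence $k(W)\ge1$. By (7), $R_J(W)\le C_{d-1}k(W)$. Apply Claim B.2 to $W$, leaving $R\le\Lambda C_{d-1}k(W)$ stages unmarked.

We show that no marked spell meets $B_h$. Suppose that $[s_1,e_1]$ does, and let $[s_2,e_2],\dots,[s_q,e_q]$ be the later marked spells, so that $q\le N$.

Each of these $q$ spells has a worse pair in $S(I)$. If the spell has a marked predecessor, the jump from that predecessor supplies one. Otherwise it is $[s_1,e_1]$, and $B_{h-1}\subseteq[s_1-R,e_1)$. More than $n$ pairs lead in $B_{h-1}$, and none is better by Claim B.1, so one is worse.

By Claim B.1, no block can lie within an interval $(s_l,s_{l+1}]$, or within the part of $W$ after $s_q$. Therefore each of the $N$ disjoint blocks $B_{h+1},\dots,B_{h+N}$ contains one of the $q-1<N$ points $s_2,\dots,s_q$. This is impossible.

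It follows that $|B_h|\le\Lambda C_{d-1}k(W)$. Each free stage belongs to at most $N+2$ windows. At most $N+2$ of the sets $B_h$ have an index outside $[2,p-N]$, and (7) applies to those. Summing gives

$$R_J(I)\le(N+3)\Lambda C_{d-1}k(I).$$

Finally, Claim B.2 applied to $I$ gives $R_N(I)\le\Lambda R_J(I)$. We may take $C_d:=(N+3)\Lambda^2C_{d-1}$. $\square$

To finish, let $1\le K<\infty$, and apply Claim B.3 to $I=[1,\sigma_K]$ with $d=\sum_i|Y_i|$. Outside at most $N$ spells there are at most $C_dK$ stages. By Lemma 2.1, each of these spells multiplies the elapsed time by at most $\gamma+2$. Hence

$$T\le\sigma_K\le(\gamma+2)^NC_dK.$$

Proposition 2.1 gives the exponential tail. $\square$

### C. Proof of Theorem 4.2

Let $D:=\sum_i|Y_i|$, and let $v(y)\in\mathbb R^D$ have entries $v_i^a(y):=U_i(a,y_{-i})$. While $y$ is played, the score vector moves along a line $p+tv(y)$. We call $p$ its *intercept*.

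For a jump $y\to y'$ and a mover $i$, define the linear form $g_i(p):=p_i^{y_i'}-p_i^{y_i}$. Consider those $p$ for which some $t$ satisfies

$$g_i(p+tv(y))=0\quad\text{for all movers }i.\tag{8}$$

They form a subspace. On it, $t$ is a linear function of $p$, because $g_i(v(y))>0$. Associate with the jump the map

$$p\mapsto p':=p+t\,(v(y)-v(y'))$$

on this subspace. The map is injective, since $g_i(p'+tv(y'))=0$ and $g_i(v(y'))>0$ recover $t$ from $p'$.

For a jump path $\pi$ with $|\pi|$ jumps, let $A_\pi$ be the composite map, on the subspace where it is defined. Call the game *neutral* if, for every closed $\pi$, the complexification of $A_\pi$ has no eigenvalue other than $1$.

*Claim C.1:* Almost every game in either class is neutral.

*Proof:* Outside finitely many hyperplanes, in the space of potential games or of all games, Assumption 2.2 holds and

$$y_{-i}\mapsto U_i(b,y_{-i})-U_i(a,y_{-i})\ \text{ is injective for all }i\text{ and }a\ne b.\tag{9}$$

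Both spaces are invariant under *offsets* $v(y)\mapsto v(y)+\xi$, where $\xi\in\mathbb R^D$. The nonneutral games form a countable union of semialgebraic sets. By Fubini's theorem, it suffices to fix $u$ satisfying (9), put $v=u+\xi$, and show that the exceptional $\xi$ form a null set.

By countability, we may also fix a sequence $y^1,\dots,y^{m+1}=y^1$ that is a closed jump path in some generalized ordinal potential game. Extend it periodically. Write $g_{k,i}$ for the forms of the jump $y^k\to y^{k+1}$, and put $\Delta_k:=u(y^k)-u(y^{k+1})$.

*Step 1: The eigenvalue equations.* Zero is not an eigenvalue, by injectivity. An eigenvalue $1/\zeta\ne1$ gives two-sided sequences with

$$p_{k+1}=p_k+t_k\Delta_k,\qquad p_{k-m}=\zeta p_k,\qquad t_{k-m}=\zeta t_k.$$

Summing over a period gives $(1-\zeta)p_{k+1}=\sum_{l=k-m+1}^kt_l\Delta_l$. Thus $t\ne0$, and (8) becomes

$$(1-\zeta)\,g_{k,i}\big(\xi+u(y^{k+1})\big)\,t_k+\sum_{l=k-m+1}^kg_{k,i}(\Delta_l)\,t_l=0\tag{10}$$

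for every $k$ and every mover $i$ of jump $k$.

This is a linear system in $t_1,\dots,t_m$. The pairs $(\zeta,\xi)\in(\mathbb C\setminus\{0,1\})\times\mathbb C^D$ for which it has a nonzero solution form an algebraic set. We will show that, for each fixed $\zeta$, the set of such $\xi$ contains no hypersurface. Each fiber then has dimension at most $D-2$, so the whole set has dimension at most $D-1$. Its projection to $\xi$ lies in the zero set of a nonzero polynomial, which meets $\mathbb R^D$ in a null set.

*Step 2: Large offsets.* Fix $\zeta$, and suppose that (10) has a nonzero solution at every zero of a nonconstant polynomial $Q$. Let $Q_0$ be the homogeneous part of $Q$ of highest degree.

The polynomials $\nu^{-\deg Q}Q(\nu\,\cdot)$ converge to $Q_0$ as $\nu\to\infty$. By Hurwitz's theorem, every zero $\omega$ of $Q_0$ is therefore a limit of points $\xi^\nu/\nu$ with $Q(\xi^\nu)=0$. Choose solutions $t^\nu$ with $(t_1^\nu,\dots,t_m^\nu)$ of unit norm, and pass to a subsequence with $t^\nu\to t\ne0$. Dividing (10) by $\nu$ gives

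$$g_{k,i}(\omega)\,t_k=0\quad\text{for all }k\text{ and all movers }i.\tag{11}$$

Hence the zeros of $Q_0$ lie in the union of the hyperplanes $\{g_{k,i}=0\}$. It follows that $Q_0$ vanishes on a whole such hyperplane, say $\{\omega_i^a=\omega_i^b\}$. From now on $i,a,b$ are fixed.

Choose $\omega$ on this hyperplane and on none of the other hyperplanes. Require also that

$$\frac{g_{k,j}(\Delta_l)}{g_{k,j}(\omega)}\ne\frac{g_{k,j'}(\Delta_l)}{g_{k,j'}(\omega)}\tag{12}$$

whenever jump $l$ has $i$ as its only mover and $j,j'$ are distinct movers of jump $k$ other than $i$. The numerators are nonzero by (9), so this excludes only finitely many proper subspaces. Take $\xi^\nu$, $t^\nu$, and $t$ for this $\omega$.

*Step 3: The support of $t$.* By (11), $t_k\ne0$ only if jump $k$ is a move of player $i$ alone, between $a$ and $b$. For any two such indices $k,l$ we have $g_{k,i}(\Delta_l)=0$, because a move by $i$ alone does not change $u_i$.

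Equation (10) thus gives $g_{k,i}(\xi^\nu+u(y^{k+1}))\to0$ whenever $t_k\ne0$. By (9), all these jumps have the same $y_{-i}$. They then have the same direction, since the reverse of a jump is not a jump. So they are occurrences of a single jump, and $\Delta_k$ has a common value $\Delta$ on the support of $t$.

*Step 4: Jumps with three movers.* Put $S_k:=\sum_{l=k-m+1}^kt_l$. Suppose jump $k$ has at least three movers, and choose two of them, $j$ and $j'$, other than $i$. By (10),

$$(1-\zeta)\,\nu\,t_k^\nu\longrightarrow-S_k\,\frac{g_{k,j}(\Delta)}{g_{k,j}(\omega)},$$

and the same holds with $j'$ in place of $j$. By (12), $S_k=0$.

Now take three consecutive indices $l^-<l<l^+$ in the support of $t$. The path from $y^{l^-}$ to $y^l$ is closed, as is the path from $y^l$ to $y^{l^+}$. By Proposition 4.1, each contains a jump with at least three movers. These jumps have indices $k,k'$ with $l^-<k<l<k'<l^+$. Therefore

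$$0=S_{k'}-S_k=\sum_{h=k+1}^{k'}(t_h-t_{h-m})=(1-\zeta)\,t_l\ne0,$$

a contradiction. $\square$

We next use Kolchin's theorem [17, Ch. 2]: *if every matrix in a multiplicative semigroup of complex $d\times d$ matrices has $1$ as its only eigenvalue, then the semigroup is simultaneously triangularizable.* In particular, any product of $d$ matrices of the form $A-\mathrm{Id}$, with each $A$ in the semigroup, is zero.

*Claim C.2:* In a neutral game, for each $\beta>0$ there is a $C$ such that $\|A_\pi\|\le Ce^{\beta|\pi|}$ for all jump paths $\pi$.

*Proof:* Call the dimension of the domain of $A_\pi$ the *rank* of $\pi$. By injectivity, a subpath has rank at least that of the path. We prove the claim for paths of rank at least $d$, by downward induction on $d$. It is vacuous for $d>D$, and paths of rank zero have norm zero.

Assume it for $d+1$, and fix $\beta$. Choose $L$ so that every path of length $L$ and rank above $d$ has norm at most $e^{\beta L}$. Call the finitely many paths of length $L$ and rank exactly $d$ *critical*.

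Let $\pi$ have rank at least $d$. At the cost of a constant factor, assume that $L$ divides $|\pi|$, and cut $\pi$ into segments of length $L$. We show that, if at most $q$ distinct critical segments occur, then

$$\|A_\pi\|\le P_q(|\pi|)\,e^{\beta|\pi|}\tag{13}$$

for a nondecreasing polynomial $P_q\ge1$. For $q=0$, take $P_0=1$.

For the inductive step, choose a critical segment $B$ that occurs, and let $V$ be the domain of $A_B$. Cut $\pi$ just before each segment equal to $B$, obtaining pieces $\pi_0,\dots,\pi_h$. Each piece has $B$ only as its initial segment, if at all. By induction on $q$,

$$\|A_{\pi_l}\|\le CP_{q-1}(|\pi|)\,e^{\beta|\pi_l|}.$$

At each cut, the image of the domain of $A_\pi$ lies in $V$ and has dimension at least $d$, so it equals $V$. Thus, for $1\le l<h$, the path $\pi_l$ is closed and $A_{\pi_l}$ maps $V$ onto itself. All products of these maps also come from closed paths. By neutrality, Kolchin's theorem applies to the semigroup they generate.

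Write each $A_{\pi_l}$ as $\mathrm{Id}+(A_{\pi_l}-\mathrm{Id})$ and expand $A_{\pi_{h-1}}\cdots A_{\pi_1}$. At most $h^d$ terms survive. Each has fewer than $d$ factors $A_{\pi_l}-\mathrm{Id}$, with distinct indices. Since $h\le|\pi|$, this proves (13).

The number of critical segments is finite and $\beta$ was arbitrary, so the claim follows for rank at least $d$. $\square$

*Claim C.3:* In a neutral game, for each $\beta>0$ there is a $C$ such that $T\le Ce^{\beta K}$ on every sample path.

*Proof:* We first show that there are $m$ and $s_0$ such that, on every sample path,

$$\sigma_{k+m}\le e^{\beta m}\sigma_k\quad\text{whenever }\sigma_k\ge s_0\text{ and }k+m\le K.\tag{14}$$

Fix $m$, and suppose that (14) fails along a sequence of examples with $\sigma_k\to\infty$. Divide time and scores by $\sigma_k$. By Lemma 2.1, we may pass to a subsequence on which $\sigma_{k+l}/\sigma_k\to\tau_l$ for $0\le l\le m$. We may also assume that the initial rescaled scores converge and that the profiles $y(\sigma_{k+l})$ are fixed. Then $\tau_0=1$ and $\tau_m\ge e^{\beta m}$.

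The rescaled scores converge to a continuous piecewise linear path on $[1,\tau_m]$. Discard its pieces of length zero. On each remaining piece, with profile $y$, the velocity is $v(y)$ and every $y_i$ has maximal score. By Lemma 2.1, some better reply is tied with the current action at the end of the piece. So the next piece, if there is one, has a different profile $y'$.

For each mover, the score of $y_i'$ minus that of $y_i$ is nonpositive before the breakpoint and nonnegative after it. It therefore vanishes at the breakpoint, and by Assumption 2.2 both of its slopes are positive. Hence $y\to y'$ is a jump, and the breakpoint satisfies (8).

The intercepts thus evolve by the maps $A_\pi$, and the first intercept is bounded by a constant of the game. By Claim C.2 and (8), the last piece begins by time $Ce^{\beta m/2}$, where $C$ is independent of $m$. Lemma 2.1 gives $\tau_m\le(\gamma+2)Ce^{\beta m/2}$. For large $m$ this contradicts $\tau_m\ge e^{\beta m}$, which proves (14).

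Apply (14) to successive groups of $m$ free stages beyond $s_0$, and Lemma 2.1 to the boundedly many remaining ones. This gives $\sigma_K\le Ce^{\beta K}$. $\square$

By Claim C.1, almost every game in either class is neutral, and neutrality involves neither the initial profile nor the inertia. Given $p>0$, Proposition 2.1 provides $\beta>0$ with $\mathbf E[e^{p\beta K}]<\infty$. Claim C.3 then gives $\mathbf E[T^p]<\infty$. $\square$
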